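# Approximating Total Variation Distance between Two-Variable Markov Logic Networks with Hidden Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong et al. (2026) showed that the total variation (TV) distance between two-variable Markov Logic Networks (MLNs) can be computed in polynomial time when every predicate is observed. We study MLNs with hidden predicates. These express dense stochastic block models and planted clique, and the probability of a single observation can be #P-hard to compute. Fix any two MLNs in two-variable logic without counting quantifiers, with predicates of arity at most two and rational multiplicative weights. We prove that the TV distance between their observed distributions on $n$ individuals can be approximated to *relative* error $\varepsilon$ in randomized time $n^{O(\log n)}\mathrm{poly}(1/\varepsilon)$, however small the distance is. In the same time, a deterministic classifier attains a $1-\varepsilon$ fraction of the Bayes-optimal advantage. Both results follow from an exact decomposition that reduces the cancellation in any signed mixture of fixed block models to a factor $n^{O(\log n)}$. Under the Strongish Planted Clique Hypothesis, the logarithmic exponent is optimal for classification.

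**Keywords:** TV Distance, Markov Logic Networks, Hidden Predicates, Stochastic Block Models, Planted Clique

## 1. Introduction

The total variation (TV) distance determines how well a single sample can separate two distributions: with equal priors, the best classifier has accuracy $(1+d_{TV})/2$. Exact computation is #P-hard already for product distributions (Bhattacharyya et al., 2023), so most algorithmic work seeks a small relative error. Xiong et al. (2026) found a large relational class where exact computation is possible, the Markov Logic Networks (MLNs) with two logical variables. They used it to build graph classification benchmarks with known Bayes error, and they asked what can be approximated once exact lifted computation is no longer available.

Their algorithm needs every predicate to be observed. The likelihood ratio then depends only on the hard rules and on a few counts of true groundings, which also makes the optimal classifier simple. Many relational models have a hidden part, such as communities, roles or a planted subgraph. Summing out that part leaves a mixture of exponentially many product distributions. For instance, if the colours in the benchmark of Xiong et al. are hidden, the probability of a graph becomes proportional to a Potts partition function. This raises the question: *Can the TV distance between two-variable MLNs be approximated, and the Bayes accuracy attained, when arbitrary predicates are hidden?*

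We show that both are possible in time $n^{O(\log n)}\mathrm{poly}(1/\varepsilon)$ (Theorem 5). The two MLNs may have different formulas, different hidden vocabularies, hard rules and nested quantifiers. Predicates have arity at most two, and counting quantifiers are excluded. As usual in lifted inference, the formulas and their rational multiplicative weights are fixed. Unary weights may also be given in the input, separately for each individual, at a cost polynomial in their length. The error is relative to the distance, so the algorithm also handles exponentially small distances.

The main obstacle is cancellation. The difference of the two distributions is a signed combination of block models, and its norm can be exponentially smaller than its coefficients. Sampling from either model may then miss the difference entirely. We rewrite the difference exactly as a sum of block models, each altered around $O(\log n)$ individuals, whose norms add up to at most $n^{O(\log n)}$ times the norm of the difference (Theorem 6). One consequence is that the distance is determined, up to this factor, by the atoms around $O(\log n)$ individuals (Corollary 14).

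We also prove two conditional limits on classification. Under the Strongish Planted Clique Hypothesis, some fixed pair of two-variable MLNs has no near-optimal classifier running in time $n^{o(\log n)}$. With counting quantifiers, near-optimal classification includes the noisy 3-XOR problem. These limits concern the classifier. We do not prove a lower bound for approximating the value of the distance.

## 2. Related Work

Relative approximation schemes for TV distance are known for product distributions (Feng et al., 2023, 2024), Bayesian networks on a common graph of small treewidth (Bhattacharyya et al., 2024), and several spin systems (Feng et al., 2025). Hidden variables can change the picture. Feng et al. (2025) prove that approximating the distance between marginals can be #P-hard even when sampling and approximate counting are easy. On the positive side, Feng et al. (2026) and Fu (2026) handle mixtures of a constant number of product distributions, and Fu also handles latent tree Ising models on a common tree.

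The closest algorithm is that of Bhattacharyya et al. (2026), which is polynomial in the number of mixture components and extends to structured probabilistic circuits. Our mixtures have exponentially many components, and their hidden variables interact on a complete graph, so applying that algorithm directly takes exponential time. We use a version of their domain reduction as our final sampling step.

Inference in two-variable MLNs is polynomial in the domain size (Van den Broeck, 2011; Van den Broeck et al., 2014), also with counting quantifiers (Kuželka, 2021). Conditioning on binary atoms is #P-hard (see Van den Broeck and Darwiche, 2013), and this is the operation needed to evaluate a likelihood with hidden predicates. In statistics, asymptotically optimal tests are known for particular block models (Banerjee and Ma, 2017; Mossel et al., 2024). Those works let the connection probabilities vary with $n$. We keep them fixed, and allow arbitrary class sizes and signed mixtures.

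Three classical ideas enter our proof. Reading types from a logarithmic set of anchors comes from exhaustive sampling (Arora et al., 1995). Expanding a function through coordinatewise projections is the decomposition of Hoeffding (1948). Removing twin types to obtain linear independence follows Lovász (2006).

## 3. Background

For a real function $f$ on a finite set, write $\|f\|=\sum_x|f(x)|$, so that $d_{TV}(D_1,D_2)=\frac12\|D_1-D_2\|$. Operator norms are taken with respect to this norm. The *advantage* of a classifier $\chi$ with values $\pm1$ is
$$\Pr_{D_1}[\chi=1]-\Pr_{D_2}[\chi=1]=\tfrac12\langle D_1-D_2,\chi\rangle .$$
Its maximum is $d_{TV}(D_1,D_2)$. We write $\log$ for the binary logarithm.

### 3.1. Markov Logic Networks with Hidden Predicates

By $\mathbf{FO}^2$ we mean first-order logic with equality and two variables, with predicates of arity at most two and no constant or function symbols. The domain is $[n]=\{1,\dots,n\}$.

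**Definition 1** *A* weighted sentence *is a sentence $\phi$ together with nonnegative rational weights for the true and false ground atoms of each predicate. It gives each model of $\phi$ on $[n]$ a probability proportional to the product of the weights of its ground literals. For a subset $\mathcal O$ of the predicates, the* observed distribution *is the law of the restriction of this random model to $\mathcal O$. The other predicates are* hidden.

An MLN (Richardson and Domingos, 2006) whose soft rules $(\alpha,\varpi)$ have rational $e^{\varpi}$ has this form. For each soft rule, add a hidden predicate equivalent to $\alpha$, with weight $e^\varpi$ when true and $1$ when false.

We compare the observed distributions $D_1,D_2$ of two weighted $\mathbf{FO}^2$ sentences with the same $\mathcal O$, assuming that both partition functions are positive. The sentences and the weights of binary predicates are fixed, and all implicit constants may depend on them. The input consists of $n$ in unary and the remaining weights, which may differ between individuals. Let $N$ be its length. Call a quantity *quasi-polynomial* if it is at most $n^{O(\log n)}N^{O(1)}$. We assume that $n$ exceeds a suitable constant, since otherwise enumeration suffices.

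**Example 1** *Let an observed undirected graph be properly coloured by three hidden colours, with all weights one. The probability of a graph is proportional to its number of proper 3-colourings, which is #P-hard to compute.*

### 3.2. Block Models

Let $\Sigma$ be a finite alphabet with an involution $x\mapsto\bar x$. A *graph* $G$ assigns a symbol $G_{uv}\in\Sigma$ to each pair of distinct individuals, with $G_{vu}=\overline{G_{uv}}$.

**Definition 2** *A* block matrix *on the* types *$[k]$ is a family of rational probability vectors $B_{ij}$ on $\Sigma$ with $B_{ji}(\bar x)=B_{ij}(x)$. For a labelling $\pi:U\to[k]$ of a set $U\subseteq[n]$, put*
$$D_\pi(G)=\prod_{u<v,\ u,v\in U}B_{\pi(u)\pi(v)}(G_{uv}).$$
*The* classes *of $\pi$ are its nonempty fibres.*

A *sum of products* is a function given explicitly as $\sum_t\prod_v h_{t,v}(z_v)$, with a rational table for each factor.

**Proposition 3** *There are a fixed block matrix and an injective encoding of observations as graphs such that*
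$$D_1-D_2=\sum_{\sigma:[n]\to[k]}c(\sigma)D_\sigma, \tag{1}$$
*where $c$ is a sum of products in the variables $\sigma(v)$, computable in time $N^{O(1)}$.*

**Proof** Let $G_{uv}$ record all observed atoms whose arguments lie in $\{u,v\}$. Consider one of the sentences. Name its quantified subformulas by new hidden predicates of weight one. Every model has a unique expansion, and the sentence takes Scott normal form
$$\forall x\forall y\,\psi_0\wedge\bigwedge_l\forall x\exists y\,\psi_l$$
with quantifier-free $\psi_0,\psi_l$. Fix the values of the nullary predicates.

As in Van den Broeck et al. (2014), substitute $\mathbb 1[\exists y\,\psi_l(v,y)]=1-\prod_w\mathbb 1[\neg\psi_l(v,w)]$ and expand. The type of $v$ records the atoms on $v$ alone, together with the indices $l$ for which the second term was chosen. Given the types, the remaining constraints concern one pair at a time. Summing out the hidden atoms on each pair gives $G$ the weight
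$$\sum_\sigma\prod_v\omega_v(\sigma(v))\prod_{u<v}M_{\sigma(u)\sigma(v)}(G_{uv}).$$
Here the $\omega_v$ may be negative, while the $M_{ij}$ are fixed nonnegative vectors. Write $M_{ij}=z_{ij}B_{ij}$, taking $B_{ij}$ uniform if $z_{ij}=0$.

The product $\prod_{u<v}z_{\sigma(u)\sigma(v)}$ depends only on the vector of type counts $m\in\{0,\dots,n\}^k$. By Vandermonde interpolation, it is a linear combination of the functions $\prod_it_i^{m_i}=\prod_vt_{\sigma(v)}$ with $t\in[n+1]^k$. The coefficient of $D_\sigma$ is therefore a sum of products. Summing it over $\sigma$ and over the nullary values gives the partition function, so we can normalize.

Finally, take the disjoint union of the type sets over both sentences and all nullary values. Use uniform $B_{ij}$ between different parts, give mixed labellings coefficient zero, and subtract. ■

### 3.3. Pieces and Packets

For $X\subseteq[n]$, let $G_X$ be the symbols on pairs meeting $X$, let $G[X]$ be those on pairs inside $X$, and let $G_{vX}$ be those between $v$ and $X$. The marginal $\mathrm{marg}_Xf$ is obtained by summing $f$ over all pairs not meeting $X$.

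For $\pi:[n]\setminus X\to[k]$, let $W(X,\pi)$ be the space of functions $h(G_X)D_\pi(G)$ with $h$ arbitrary. We call these functions *pieces*, and the individuals in $X$ *exceptional*. In the notation $W(X,\pi)$, labellings are restricted to $[n]\setminus X$ when necessary. Thus $W(X,\pi)\subseteq W(X',\pi)$ whenever $X\subseteq X'$.

**Definition 4** *A* packet *consists of a set $X$ of size $O(\log n)$ and a sum of products $h(\pi,G_X)$ in the variables $G[X]$ and $(\pi(v),G_{vX})$ for $v\notin X$. It* represents *the function $\sum_\pi h(\pi,G_X)D_\pi(G)$. Its* cost *is $\|h\|$, the sum of the norms of its pieces.*

Equation (1) is a packet with $X=\emptyset$.

Marginals of packets are easy to compute. If a packet on $X$ represents $g$ and $|Z|=O(\log n)$, then $\mathrm{marg}_Zg$ is a sum of products in the variables $G[Z]$ and $G_{vZ}$ for $v\notin Z$. To obtain it, enumerate $G[X\cup Z]$ and the types on $Z\setminus X$, which gives $n^{O(\log n)}$ cases. In each case the pairs disjoint from $X\cup Z$ sum to one. The sums over $\pi(v)$ and $G_{v,X\setminus Z}$ can then be taken separately for each $v\notin X\cup Z$.

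## 4. A Reduction to Sums of Products

**Theorem 5** *Fix two $\mathbf{FO}^2$ sentences, a common observed vocabulary, and rational weights for the binary predicates. Given an input as in Section 3.1 and $\varepsilon\in(0,1)$, each of the following can be done in time $n^{O(\log n)}\mathrm{poly}(N,1/\varepsilon)$.*

*(a) A randomized algorithm outputs a number that, with probability at least $2/3$, lies within a factor $1\pm\varepsilon$ of $d_{TV}(D_1,D_2)$.*

*(b) A deterministic algorithm evaluates, on any given observation, a classifier with advantage at least $(1-\varepsilon)\,d_{TV}(D_1,D_2)$.*

The proof rests on the following decomposition.

**Theorem 6** *For every fixed block matrix there is a constant $C$ with the following property. Let $f=\sum_\sigma c(\sigma)D_\sigma$, where $c$ is a sum of products of description length $N^{O(1)}$. In deterministic quasi-polynomial time one can compute packets whose functions sum exactly to $f$ and whose total cost is at most*
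$$n^{C\log n}\max_{|X|\le C\log n}\|\mathrm{marg}_Xf\|\ \le\ n^{C\log n}\|f\|.$$

We remove one type at a time. Suppose that $f$ is a sum of pieces with at most $r$ types each. We build linear operators of quasi-polynomial norm that recognize the pieces with $r$ large, distinguishable classes. Applied to $f$, they extract a part whose cost is controlled by $f$ itself. Every remaining piece has fewer types or a small class, and a small class can be declared exceptional. Recognition must be exact, because the individual pieces may be exponentially larger than $f$.

### 4.1. Exact Tests for Types

A set $H\subseteq[k]$ is *reduced* if the rows $(B_{ij})_{j\in H}$, for $i\in H$, are distinct. By repeatedly merging types with equal rows, we can give any labelling a reduced image without changing $D_\pi$. An *isomorphism* $\iota:H\to H'$ is a bijection with $B_{\iota(i)\iota(j)}=B_{ij}$.

Let $\Delta$ be the least $\ell_\infty$ distance between distinct vectors $B_{ij}$, or $1$ if they are all equal, and put $\gamma=\Delta^2/16$. Fix $r\in[k]$ and an integer $a$ with $\log n\le a=O(\log n)$. Set
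$$L=\kappa a,\qquad b=\lfloor\delta L\rfloor .$$
We first choose $\delta>0$ small enough and then the integer $\kappa$ large enough. Both depend only on the block matrix.

An operator on the symbols of some pairs is extended by the identity on all other pairs. This preserves its norm, and operators on disjoint sets of pairs commute.

We use one-pair projections $o:y\mapsto\varphi(y)p$, where $p$ is one of the $B_{ij}$ and $\varphi$ is a linear functional with $\varphi(p)=1$. Such a projection *keeps* $p$. If $\varphi$ is summation, it *resamples from* $p$ and has norm one. Distinct probability vectors are linearly independent. So for any other $p'$ among the $B_{ij}$, there is a rational projection of norm $O(1)$ that keeps $p$ and *kills* $p'$, meaning $\varphi(p')=0$.

Given projections $o_e$ on a set $E$ of pairs, define, for $F\subseteq E$,
$$o[F]=\prod_{e\in F}(I-o_e)\prod_{e\in E\setminus F}o_e,\qquad\text{so that}\qquad\sum_{F\subseteq E}o[F]=I.$$
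Suppose that $g$ depends on the pair $e$ only through a factor $p(G_e)$. If $o_e$ keeps $p$, then $o[F]g=0$ whenever $e\in F$. If $o_e$ kills $p$, then $o[F]g=0$ whenever $e\notin F$.

A *panel* is a set $T\subseteq[n]$ with a labelling $\tau:T\to H$, where $H$ is reduced, $|H|=r$, and each label is used $L$ times. For $v\notin T$ and $i\in H$, let $U_i$ be the span of the functions
$$h(G_{vF})\prod_{u\in T\setminus F}B_{i\tau(u)}(G_{vu}),\qquad F\subseteq T,\quad|F|\le b. \tag{2}$$

**Lemma 7** *There are rational operators $P_i$ $(i\in H)$ on functions of $G_{vT}$, and a partition $(R_i)_{i\in H}$ of the values of $G_{vT}$, with the following properties. The operator $P_i$ is the identity on $U_i$ and zero on $U_j$ for $j\ne i$. Moreover $\|P_i-\mathbb 1_{R_i}\|\le e^{-\gamma L}$, where indicators act by multiplication.*

**Proof** For each label $l$, take the empirical distribution of the $L$ symbols between $v$ and $\tau^{-1}(l)$. Let $R_i$ be the event that this family is closest in $\ell_\infty$ to $(B_{il})_{l\in H}$, with ties broken in a fixed way. Take $\delta\le\Delta/8$, so that changing $b$ symbols moves each frequency by at most $\Delta/8$. Hoeffding's inequality with deviation $\Delta/4$ shows that every function $y$ of the form (2) satisfies
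$$\|(1-\mathbb 1_{R_i})y\|\le2k|\Sigma|e^{-2\gamma L}\|y\|. \tag{3}$$

Fix $j\in H$. For each $i\ne j$, choose $l$ with $B_{il}\ne B_{jl}$ and reserve $2b+1$ individuals of label $l$. For small $\delta$, these reserved sets can be made disjoint. On their pairs with $v$, use projections that keep $B_{jl}$ and kill $B_{il}$. On every other pair $vu$, resample from $B_{j\tau(u)}$. Put
$$Q_j=\sum_{|F|\le b}o[F].$$
This operator is the identity on $U_j$. It vanishes on $U_i$ for $i\neq j$, because each generator of $U_i$ has at least $b+1$ killed factors. Define
$$P_i=\mathbb 1_{R_i}+\sum_{j\in H}\big(\mathbb 1[i=j]-\mathbb 1_{R_i}\big)Q_j .$$
On $U_j$ this equals $\mathbb 1[i=j]\,I$.

The operator $Q_j$ has at most $(ekL/b)^b$ summands. Each has norm $2^{O(b)}$ and outputs functions of the form (2) for type $j$. By (3),
$$\|P_i-\mathbb 1_{R_i}\|\le(ekL/b)^b\,2^{O(b)}e^{-2\gamma L}\le e^{-\gamma L}$$
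when $\delta$ is small enough. ■

Call $(A,\pi)$ *tame* if $|A|\le2a$ and $\pi:[n]\setminus A\to[k]$ has a reduced image with at most $r$ types.

**Lemma 8** *For each panel $(T,\tau)$ there is a rational operator $\Theta_T$ on the pairs inside $T$, of norm $2^{O(L^2)}$ and computable in time $2^{O(L^2)}$, with the following properties. Let $(A,\pi)$ be tame with image $H'$, and let $g\in W(A,\pi)$.*

*(i) If $\pi=\iota\circ\tau$ on $T\setminus A$ for an isomorphism $\iota:H\to H'$, then $\Theta_Tg=g$.*

*(ii) If $\Theta_Tg\ne0$, there is an isomorphism $\iota:H\to H'$ such that all but at most $b$ individuals $u\in T$ satisfy $u\notin A$ and $\pi(u)=\iota(\tau(u))$.*

**Proof** Let $m=\lfloor b/(4k^2)\rfloor$. Give each pair in $T$ a *guess*, consisting of one type for each endpoint. We require that all $k^2$ guesses occur between any two disjoint $m$-subsets of $T$. Random guesses fail with probability at most $4^{kL}k^2(1-k^{-2})^{m^2}<1$, so exhaustive search finds a valid choice.

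On a pair $uw$ with guess $(i',j')$, use a projection that keeps $B_{\tau(u)\tau(w)}$ and, if $B_{i'j'}$ is different, kills $B_{i'j'}$. Let $\Theta_T$ be the sum of $o[F]$ over all $F$ that have a vertex cover of size at most $2a$. The norm and time bounds follow, since there are $O(L^2)$ pairs. In case (i), $o[F]g=0$ unless $A$ covers $F$, so $\Theta_Tg=g$.

For (ii), call $(i,i')$ *heavy* if at least $2m+2a$ individuals $u\in T\setminus A$ have $\tau(u)=i$ and $\pi(u)=i'$. We claim that
$$B_{i'j'}=B_{ij}\quad\text{for all heavy }(i,i')\text{ and }(j,j'),\text{ possibly equal.} \tag{4}$$
Suppose not, and let $F$ have a cover of size at most $2a$. Outside this cover we can find disjoint $m$-sets of individuals witnessing $(i,i')$ and $(j,j')$. Some pair between them has guess $(i',j')$. That pair is outside $F$ and its factor is killed, so $o[F]g=0$. Hence $\Theta_Tg=0$, a contradiction.

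At most $k^2(2m+2a)+2a$ individuals of $T$ lie in $A$ or witness a non-heavy combination. For large $\kappa$ this number is at most $b<L$. So every $i\in H$ has a heavy partner $\iota(i)$. By (4) and because $H$ is reduced, $\iota$ is injective. Since $|H'|\le r$, it is an isomorphism. If $(i,i')$ is heavy, then (4) shows that $i'$ and $\iota(i)$ have the same row on $H'$. As $H'$ is reduced, $i'=\iota(i)$. ■

### 4.2. Removing One Type

Let $\sigma:[n]\to H$, where $H$ is reduced and $|H|=r$. An *anchor* for $\sigma$ is a set $S$ containing exactly $3L$ individuals of each label, chosen among the first $3L+2a$ individuals with that label. Split $S$ into panels $T_0,T_1,T_2$ by taking the first, middle and last $L$ individuals of each label.

For $v\in T_j$, let $P^v_i$ be the operator of Lemma 7 for the panel $T_{j+1}$, with indices modulo $3$. For $v\notin S$, use $T_0$. Define
$$\Psi_{S,\sigma}=\Theta_{T_0}\Theta_{T_1}\Theta_{T_2}\prod_{v\in[n]}P^v_{\sigma(v)} .$$
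The use of three panels makes all these factors act on disjoint sets of pairs.

**Lemma 9** *Let $(A,\pi)$ be tame and $g\in W(A,\pi)$. If $\pi=\iota\circ\sigma$ outside $A$ for an isomorphism $\iota$ from $H$ onto the image of $\pi$, then*
$$\Psi_{S,\sigma}\,g=\prod_{v\in A}P^v_{\sigma(v)}\,g\ \in\ W(A,\pi)=W(A,\sigma). \tag{5}$$
*Otherwise $\Psi_{S,\sigma}\,g=0$.*

**Proof** In the first case, Lemmas 7 and 8(i) show that every other factor fixes $g$. The factors in (5) act only on pairs meeting $A$.

Conversely, suppose that $\Psi_{S,\sigma}\,g\ne0$. The factors commute, so none of them annihilates $g$. Lemma 8(ii) gives an isomorphism $\iota_j$ for each panel $T_j$.

Let $v\notin A$ use the panel $T_j$. With all other symbols fixed, $g$ belongs to $U_{\iota_j^{-1}(\pi(v))}$ as a function of $G_{vT_j}$. Lemma 7 forces $\pi(v)=\iota_j(\sigma(v))$.

For each label $i$, some $v\in T_{j-1}\setminus A$ has $\sigma(v)=i$ and $\pi(v)=\iota_{j-1}(i)$, because $b<L$. Hence $\iota_{j-1}=\iota_j$ for every $j$, and we are in the first case. ■

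Let $\Psi$ be the sum of $\Psi_{S,\sigma}$ over all such $H$, all $\sigma$, and all anchors $S$ for $\sigma$. Call a tame pair $(A,\pi)$ *full* if $\pi$ has exactly $r$ classes, each of size at least $3L$.

The operator $\Psi$ counts a full piece several times, and the multiplicity depends on the exceptional individuals. The next lemma undoes this overcounting.

**Lemma 10** *Let $(A,\pi)$ be full. Let $Y$ consist of $A$ and the first $3L+2a$ individuals of each class, or the whole class if it is smaller. On $W(A,\pi)$, the operator $\Psi$ acts as an invertible matrix $M$ on the pairs inside $Y$ that meet $A$, and $\|M^{-1}\|\le2$. This matrix can be computed from $A$ and the restriction of $\pi$ to $Y\setminus A$ in time $2^{O(L^2)}$.*

**Proof** By Lemma 9, only the terms (5) contribute. They are indexed by $H$, $\iota$, the restriction $\sigma|_A$, and $S$. The first $3L+2a$ individuals of each class of $\sigma$ lie in $Y$. So $S\subseteq Y$, and the terms can be listed from the stated data. For large $\kappa$, their number is at most
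$$2^kk!\,k^{2a}\binom{3L+2a}{2a}^{k}\le e^{\gamma L/2}.$$

Let $M$ be the sum of the operators in (5). By Lemma 7, each is within $(1+e^{-\gamma L})^{2a}-1\le4ae^{-\gamma L}$ of a product of indicators. Thus $M=w+E$, where $w$ is multiplication by a nonnegative function and $\|E\|\le4ae^{-\gamma L/2}\le1/2$.

Now take $\iota$ to be the identity, and let $S$ consist of the first $3L$ individuals of each class of $\pi$. This $S$ is an anchor for every extension $\sigma$ of $\pi$ with the same image. Over these extensions, the products of indicators sum to one. Hence $w\ge1$ everywhere, and $\|Mh\|\ge\|h\|/2$ for all $h$. ■

Let $V(r,a)$ be the sum of the spaces $W(A,\pi)$ for which $|A|\le a$ and $\pi$ has at most $r$ classes. Put $\Lambda=3L+4a$.

**Proposition 11** *Suppose that $f\in V(r,a)$ is given as a list of packets of quasi-polynomial size. In quasi-polynomial time one can compute packets representing a function $f^+$ such that*
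$$f-f^+\in V(r-1,a+\Lambda).$$
*Their total cost is at most $n^{O(\log n)}\max_{|X|\le k\Lambda+2a}\|\mathrm{marg}_Xf\|$.*

The given packets need not exhibit the membership $f\in V(r,a)$. The algorithm uses them only to compute marginals.

**Proof** Let $\Psi^+$ be the part of the sum $\Psi$ in which all classes of $\sigma$ have size at least $\Lambda$. Let $\mathcal W$ be the sum of the spaces $W(A,\pi)$ over full pairs. By Lemma 10, $\Psi$ maps the finite-dimensional space $\mathcal W$ onto itself. It therefore has an inverse on $\mathcal W$, which acts as $M^{-1}$ on each full space. We define
$$f^+=\Psi^{-1}\Psi^+f .$$

*The remainder.* Write $f$ as a sum of pieces $g\in W(A,\pi)$ with $(A,\pi)$ tame and $|A|\le a$. If $\Psi^+g\ne0$, then Lemma 9 shows that $\pi$ has $r$ classes of size at least $\Lambda-a$, so $(A,\pi)$ is full. Thus $f^+$ is well defined, and $g-\Psi^{-1}\Psi^+g\in W(A,\pi)$ in every case.

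If $\pi$ has $r$ classes of size at least $\Lambda$, then $\Psi^+g=\Psi g$, and this difference is zero. Otherwise $\pi$ has fewer than $r$ classes, or has a class of size less than $\Lambda$ that we can add to $A$. In both cases $W(A,\pi)\subseteq V(r-1,a+\Lambda)$.

*Splitting $f^+$ into pieces.* Fix $\sigma$. On every pair $uv$, let $o_{uv}$ resample from $B_{\sigma(u)\sigma(v)}$. Order the pairs lexicographically. Given a matching $\mu$, call a pair outside $\mu$ *blocked* if it meets an earlier pair of $\mu$, and *free* otherwise. The greedy maximal matching of a set $F$ of pairs equals $\mu$ exactly when $F$ contains $\mu$ and no free pair. Summing $o[F]$ over these $F$ gives
$$J_{\sigma,\mu}=\prod_{e\in\mu}(I-o_e)\prod_{e\text{ free}}o_e,\qquad\sum_\mu J_{\sigma,\mu}=I .$$

Let $A_\mu$ be the set of endpoints of $\mu$. Pairs disjoint from $A_\mu$ are free, so $J_{\sigma,\mu}$ maps into $W(A_\mu,\sigma)$. Its norm is at most $2^{|\mu|}$. If $|\mu|>a\ge|A|$, some pair of $\mu$ avoids $A$, so $J_{\sigma,\mu}$ vanishes on $W(A,\sigma)$. Together with Lemma 9, this yields
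$$f^+=\sum_{S,\sigma}\ \sum_{|\mu|\le a}\Psi^{-1}J_{\sigma,\mu}\Psi_{S,\sigma}\,f, \tag{6}$$
where $(S,\sigma)$ ranges over the terms of $\Psi^+$. Each pair $(A_\mu,\sigma)$ here is full, so each summand belongs to $W(A_\mu,\sigma)$.

*Grouping the pieces into packets.* Let $Y$ consist of the first $\Lambda$ individuals of each class of $\sigma$, and put $X=Y\cup A_\mu$. Group the terms of (6) by $(Y,S,\mu,\sigma|_X)$. There are $n^{O(\log n)}$ groups. Within a group, $\sigma$ ranges over a product set: an individual $v\notin X$ may take a label $i\in H$ exactly when it comes after all individuals of $Y$ labelled $i$.

The first $3L+2a$ individuals of each class outside $A_\mu$ lie in $Y$. So $\Psi^{-1}$ acts throughout the group as one matrix $M^{-1}$ on pairs inside $X$. Viewed in $W(X,\sigma)$, a summand of (6) has as its function of $G_X$ its own marginal, namely
$$h(\sigma,\cdot)=M^{-1}J^X_{\sigma,\mu}\,\Psi_{S,\sigma}\,\mathrm{marg}_Xf. \tag{7}$$
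Here $J^X_{\sigma,\mu}$ retains the factors of $J_{\sigma,\mu}$ on pairs meeting $X$. The omitted factors only resample pairs that are summed out, and all the operators in (7) commute with $\mathrm{marg}_X$.

By Section 3.3, we can compute $\mathrm{marg}_Xf$ as a sum of products. The operator in (7) is a tensor product. One factor acts on $G[X]$ and is the same throughout the group. For each $v\notin X$, one factor acts on $G_{vX}$ and depends only on $\sigma(v)$. Hence $h$, restricted to the product set above, is a packet. All matrices involved have dimension and bit size $2^{O(L^2)}$, so the computation is quasi-polynomial.

*The cost.* Lemma 7 gives $\sum_i\|P^v_iy\|\le(1+ke^{-\gamma L})\|y\|$ for every $y$. Applying this to one individual at a time in (7),
$$\sum_\sigma\|h(\sigma,\cdot)\|\le2\cdot2^a\cdot2^{O(L^2)}(1+ke^{-\gamma L})^n\,\|\mathrm{marg}_Xf\| .$$
For large $\kappa$ we have $e^{-\gamma L}\le1/n$. Summing over the groups completes the proof. ■

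**Proof of Theorem 6** Start with $f_k=f\in V(k,a_k)$, where $a_k=\lceil\log n\rceil$. For $r=k,\dots,1$, apply Proposition 11 and put $f_{r-1}=f_r-f_r^+$. Then $f_{r-1}\in V(r-1,a_{r-1})$ with $a_{r-1}=(3\kappa+5)a_r$. As $k$ is constant, $a_0=O(\log n)<n$. Thus $V(0,a_0)=\{0\}$ and $f=\sum_rf_r^+$.

Let $\|g\|_*=\max_{|X|\le C\log n}\|\mathrm{marg}_Xg\|$, with $C$ large enough for all $k$ rounds. This is a seminorm bounded by $\|g\|$. The packets for $f_r^+$ cost at most $K\|f_r\|_*$, where $K=n^{O(\log n)}$. Therefore $\|f_{r-1}\|_*\le(1+K)\|f_r\|_*$, and the total cost is at most $(1+K)^k\|f\|_*$. ■

### 4.3. Evaluating and Sampling Packets

It remains to work with packets at an accuracy proportional to their cost.

**Lemma 12** *Let a packet $(X,h)$ of quasi-polynomial size represent $g$, and let $\ell\ge(2/\gamma)\ln n$ be an integer. There is a function $\tilde g$ with $\|g-\tilde g\|\le e^{-\gamma\ell^2/2}\|h\|$ that can be evaluated on any graph in deterministic time $n^{O(\ell)}N^{O(1)}$.*

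**Proof** Given $\pi:[n]\setminus X\to[k]$, let $Y$ contain the first $\ell$ individuals of each class, or the whole class if it is smaller. Let $H$ be the set of types used $\ell$ times on $Y$. All individuals outside $X\cup Y$ have types in $H$. Call two types of $H$ *equivalent* if their rows on $H$ agree.

For $v\notin X\cup Y$, guess the equivalence class of $\pi(v)$ by choosing the row closest to the empirical distributions between $v$ and the size-$\ell$ classes of $Y$. Under $D_\pi$ these guesses are independent. By Hoeffding's inequality, each is wrong with probability at most $2k|\Sigma|e^{-\Delta^2\ell/2}\le e^{-\gamma\ell}$.

Call $\pi$ *plausible* for $G$ if fewer than $\ell$ guesses are wrong. This event does not depend on $G_X$, and it fails with probability at most $(ne^{-\gamma\ell})^\ell\le e^{-\gamma\ell^2/2}$. The error bound therefore holds for
$$\tilde g(G)=\sum_{\pi\text{ plausible for }G}h(\pi,G_X)D_\pi(G).$$

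To evaluate $\tilde g$, enumerate the labelled set $Y$, the individuals with wrong guesses, and their true equivalence classes. There are $n^{O(\ell)}$ choices. For each choice, $\pi$ ranges over a product set: $\pi(v)$ lies in a known equivalence class, and $v$ comes after all individuals of $Y$ of type $\pi(v)$. A factor of $D_\pi$ between two individuals outside $X\cup Y$ depends only on their equivalence classes, so it is known. Every other factor involves at most one unknown type. The sum thus factorizes for each product in $h$. ■

The next lemma adapts the domain reduction of Bhattacharyya et al. (2026). We give a proof because we need an unbiased version with bounded bit complexity.

**Lemma 13** *Given a sum of products $h$, one can generate in polynomial time a random function $\hat h$, with explicitly listed support, such that $\mathbb E\hat h=h$ and $\mathbb E\|\hat h\|^2\le e\|h\|^2$.*

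**Proof** Suppose that $h$ has $t$ products and $m$ variables. Maintain a list of prefixes $z$ with positive weights $\omega(z)$, representing the function $(z,z')\mapsto\omega(z)h(z,z')$. Start with the empty prefix and weight one.

In each step, extend every prefix by every value of the next variable. Suppose this gives $M$ prefixes, and let $x_i\in\mathbb Q^t$ be the weighted vector of partial products of the $i$th. Each suffix determines a vector $y$ such that the represented values are $\langle x_i,y\rangle$. If all $x_i$ vanish, output zero. Otherwise use linear programming to compute
$$s_i=\max\Big\{\langle x_i,y\rangle:\sum_j|\langle x_j,y\rangle|\le1\Big\}.$$

We have $\sum_is_i\le t$. Indeed, the vectors $(\langle x_i,y\rangle)_i$ form a subspace of dimension at most $t$. By Auerbach's lemma, it has a basis of unit vectors $u_l$ in which every vector of norm at most one has coefficients in $[-1,1]$. Hence $s_i\le\sum_l|u_l(i)|$.

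Draw $2mt$ prefixes independently, with probabilities $q_i$ proportional to $\lceil Ms_i\rceil$. Then $q_i\ge s_i/(2t)$. Multiply the weight of each draw by $1/(2mtq_i)$ and merge duplicates. The represented function is unchanged in expectation. For a fixed suffix, let $F$ and $F'$ be the sums of absolute values before and after sampling. Then
$$\mathbb E\,F'^2\le F^2+\frac1{2mt}\sum_{i:\,q_i>0}\frac{\langle x_i,y\rangle^2}{q_i}\le\Big(1+\frac1m\Big)F^2 .$$
By Minkowski's inequality, the same bound holds for the sum over all suffixes. After $m$ steps the factor is at most $e$. The lists have polynomial length, and each step multiplies weights by ratios of polynomially bounded integers. ■

**Algorithm 1:** Approximating the TV distance with hidden predicates

**Input:** Two weighted sentences, $n$, and $\varepsilon$.
**Output:** An estimate of $d_{TV}(D_1,D_2)$.

1. Write $f=D_1-D_2$ in the form (1).
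2. By Theorem 6, compute packets $(X_j,h_j)$ representing functions $g_j$ with $\sum_jg_j=f$. Put $\Gamma=n^{C\log n}$.
3. Take the least integer $\ell\ge(2/\gamma)\ln n$ with $\Gamma e^{-\gamma\ell^2/2}\le\varepsilon/4$. Let $\chi$ be the sign of $\tilde f=\sum_j\tilde g_j$, taking the sign of zero to be $1$.
4. For each $j$, generate $\hat h_j$. For each $z=(\pi,G_{X_j})$ in its support, complete $G_{X_j}$ to a graph $G^{j,z}$ by sampling from $D_\pi$. Put $\xi=\sum_{j,z}\hat h_j(z)\chi(G^{j,z})$.
5. Repeat Step 4 independently $\lceil40\Gamma^2/\varepsilon^2\rceil$ times, and return half the average of $\xi$.

**Proof of Theorem 5** Theorem 6 and Lemma 12 give $\|f-\tilde f\|\le\varepsilon\|f\|/4$. Hence
$$\|f\|\ge\langle f,\chi\rangle\ge\|\tilde f\|-\|f-\tilde f\|\ge(1-\varepsilon/2)\|f\|. \tag{8}$$
We have $\ell=O\big(\log n+\sqrt{\log(1/\varepsilon)}\big)$. Since $2\log n\sqrt{\log(1/\varepsilon)}\le\log^2n+\log(1/\varepsilon)$, it follows that $n^{O(\ell)}\le n^{O(\log n)}\mathrm{poly}(1/\varepsilon)$. This proves (b).

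By Lemma 13, $\mathbb E\,\xi=\langle f,\chi\rangle$. By that lemma and Minkowski's inequality,
$$\big(\mathbb E\,\xi^2\big)^{1/2}\le\sqrt e\sum_j\|h_j\|\le\sqrt e\,\Gamma\|f\| .$$
If $f=0$, the output is zero. Otherwise, Chebyshev's inequality puts the average within $\varepsilon\|f\|/2$ of its mean with probability at least $1-e/10>2/3$. Together with (8), this proves (a). ■

The proof uses the MLNs only through (1). By the interpolation in Proposition 3, it therefore also applies to two block models with a fixed block matrix and arbitrary exchangeable priors, given as rational tables on the type counts.

Theorem 6 also has a purely statistical consequence. Let $D_i^X$ be the joint law of all observed atoms other than the binary atoms on two distinct individuals outside $X$.

**Corollary 14** *In the setting of Theorem 5, there is a constant $C$ such that*
$$d_{TV}(D_1,D_2)\le n^{C\log n}\max_{|X|\le C\log n}d_{TV}(D_1^X,D_2^X).$$

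**Proof** The norm of $f=D_1-D_2$ is at most the total cost in Theorem 6. Moreover $\|\mathrm{marg}_Xf\|\le2d_{TV}(D_1^X,D_2^X)$, because $G_X$ is a function of the atoms retained in $D_i^X$. ■

## 5. Hardness Results

With individual unary weights, our setting contains all pairs of Boolean product distributions. Exact computation is therefore #P-hard (Bhattacharyya et al., 2023). We now show that the running time of the classifier is also conditionally optimal, even when all weights are fixed.

The *Strongish Planted Clique Hypothesis* (Manurangsi et al., 2021) asserts the following for some $\beta\in(0,1/2)$. No randomized algorithm with running time $n^{o(\log n)}$ accepts $G(n,1/2)$ with probability at most $1/3$, and accepts $G(n,1/2)$ with a random planted clique of size $\lceil n^\beta\rceil$ with probability at least $2/3$.

**Theorem 15** *Assume this hypothesis. There are two fixed $\mathbf{FO}^2$ MLNs with rational multiplicative weights whose observed distributions satisfy $d_{TV}(D_1,D_2)\to1$, but for which no randomized classifier running in time $n^{o(\log n)}$ has advantage at least $3/4$ for all large $n$.*

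**Proof** Only $E$ is observed. The second MLN says that $E$ is symmetric and irreflexive, so $D_2=G(n,1/2)$. Choose a rational $\lambda\in(0,1)$ such that $\theta=1/(2\log(1/\lambda))$ lies in $(1-\beta,1)$. The first MLN has the soft rule $(U(x)\wedge U(y),\ln\lambda)$. Its hard rules say that $R$ is symmetric and irreflexive, and that
$$K(x)\Leftrightarrow\forall y\,\big(U(y)\Rightarrow R'(x,y)\big),$$
$$E(x,y)\Leftrightarrow R(x,y)\vee\big(K(x)\wedge K(y)\wedge x\ne y\big).$$

The predicates $U,R,R'$ are independent and determine the others. The probability $p_j$ that $|U|=j$ satisfies $p_{j+1}/p_j=\frac{n-j}{j+1}\lambda^{2j+1}$. For each fixed $\eta>0$, this ratio is at least $n^{\Omega(1)}$ when $j\le(\theta-\eta)\log n$, and at most $n^{-\Omega(1)}$ when $j\ge(\theta+\eta)\log n$. Thus $|U|=(\theta+o(1))\log n$ with probability $1-o(1)$.

Given $|U|=j$, the graph $E$ is $G(n,1/2)$ with a uniformly placed clique of size $\mathrm{Bin}(n,2^{-j})$. This size is $n^{1-\theta+o(1)}$ with high probability, whereas $G(n,1/2)$ has clique number $O(\log n)$ with high probability. So $d_{TV}(D_1,D_2)\to1$.

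Now take a planted clique instance with $t=\lceil n^\beta\rceil$. Sample $j$ from $(p_j)$, and retain each vertex independently with probability $p=\min(1,n2^{-j}/t)$. Resample uniformly every pair that meets a vertex not retained. This maps $G(n,1/2)$ to itself. In the planted case, it leaves a uniformly placed clique of size $\mathrm{Bin}(t,p)$.

With high probability $p=o(1)$. A binomial distribution with success probability $q$ is within TV distance $q$ of the Poisson distribution with the same mean (Barbour and Hall, 1984). So $\mathrm{Bin}(t,p)$ and $\mathrm{Bin}(n,2^{-j})$ are within $o(1)$ of each other, and the planted case maps to within $o(1)$ of $D_1$.

A classifier with advantage $3/4$ accepts $D_1$ with probability at least $3/4$ and $D_2$ with probability at most $1/4$. If it ran in time $n^{o(\log n)}$, applying it after this reduction would contradict the hypothesis. ■

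Counting quantifiers preserve tractability in the fully observed setting (Xiong et al., 2026). With hidden predicates, they express a standard hard distinguishing problem.

In *noisy 3-XOR* with density $c$ and noise $\rho$, one sees $cn$ parity equations, each on three independently and uniformly chosen variables out of $n$. The right-hand sides are either uniform, or obtained from a uniform assignment by flipping each independently with probability $\rho$. The task is to tell which. Hardness assumptions of this kind go back to Feige (2002) and Alekhnovich (2003).

**Proposition 16** *Fix a rational $\rho\in(0,1/2)$ and an integer $c\ge16/(1-2\rho)^2$. The two distributions of noisy 3-XOR are the observed distributions of fixed two-variable MLNs with counting quantifiers, and their TV distance tends to $1$. Hence Theorem 5(b) does not extend to counting quantifiers unless this problem can be solved with advantage $3/4$ in time $n^{O(\log n)}$.*

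**Proof** For $l\in[c]$ and $i\in[3]$, observe a unary predicate $O_l$ and a binary predicate $F_{li}$ subject to $\forall x\,\exists^{=1}y\,F_{li}(x,y)$. Each pair $(x,l)$ describes one equation. With no further rules, the right-hand sides are uniform.

For the planted distribution, add hidden unary predicates $X$, $X_{li}$ and $Y_l$. Give $Y_l$ weight $\rho$ when true and $1-\rho$ when false, and impose
$$F_{li}(x,y)\Rightarrow\big(X_{li}(x)\Leftrightarrow X(y)\big),$$
$$O_l(x)\Leftrightarrow X_{l1}(x)\oplus X_{l2}(x)\oplus X_{l3}(x)\oplus Y_l(x).$$
The functions $F_{li}$, the assignment $X$ and the noise $Y_l$ are independent and determine all other predicates. So the observed distribution is the planted one.

Put $\eta=(1-2\rho)/4$. With high probability, the planted assignment satisfies at least a $1/2+\eta$ fraction of the equations. With uniform right-hand sides, the probability that some assignment does so is at most $2^ne^{-2\eta^2cn}=o(1)$. ■

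## 6. Conclusion

For fixed two-variable MLNs with rational multiplicative weights and predicates of arity at most two, hiding predicates leaves both relative approximation of the TV distance and near-optimal classification solvable in time $n^{O(\log n)}\mathrm{poly}(1/\varepsilon)$. In particular, the Bayes accuracy of a benchmark with latent structure can be approximated within this time, even though exact likelihoods can be #P-hard. The constant in our exponent grows quickly with the number of types, so the algorithm is not yet practical.

Two questions remain open. The first is whether the value of the distance has a polynomial-time approximation scheme. Under the hypothesis of Theorem 15, such a scheme would have to estimate the optimal accuracy without providing an efficient classifier that attains it. The second is whether the Bayes error $(1-d_{TV})/2$, which we approximate additively, can also be approximated to relative error.
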